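# NONCONVEX MINIMUM CROSS-ENTROPY ANALYSIS: FINITENESS AND ALGEBRAICITY OF THE OPTIMAL SET

Claude

*Autonomous unpublished manuscript*

Fang and Rajasekera studied the minimum cross-entropy problem on a finite state space under convex quadratic constraints. We drop convexity and prove that, for every positive prior and every semialgebraic feasible region, the problem has only finitely many local minimizers. No constraint qualification or genericity is assumed. For quadratic constraints we bound the number explicitly, and we show that no other power divergence of rational order has this property. Finiteness comes from an "algebraicity theorem": if $\varphi$, $u_j$ and $v_j>0$ are semialgebraic functions, then the global minimizers of $\varphi+\sum_j u_j\log v_j$ form a semialgebraic set, whatever the signs of the $u_j$. We also prove a Hölder error bound for consistent systems of weak polynomial inequalities in $x_i$ and $x_i\log x_i$ on the closed unit cube. Its exponent is not explicit, but depends only on the size and degree of the system. Consequently, on fixed finite alphabets, the equality cases of every valid linear information inequality form a semialgebraic set and are Hölder stable.

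*Key words:* Minimum cross-entropy, nonconvex programming, semialgebraic sets, error bounds, information inequalities.

## 1. Introduction

Consider a system with $n$ states, a prior distribution $p$ with positive components, and an unknown distribution $q$. The cross-entropy of $q$ relative to $p$ is $\sum_i q_i\log(q_i/p_i)$, where $0\log 0=0$. The minimum cross-entropy principle estimates $q$ by minimizing this quantity over the distributions that agree with the available information. When these form a nonempty closed convex set, there is exactly one answer [7].

Zhang and Brockett [18] admitted second order information in the form of quadratic constraints. Fang and Rajasekera [10] treated that problem by geometric programming. They obtained a concave dual, a formula converting dual solutions into distributions, and a perturbation scheme for $\varepsilon$-optimal solutions. Both papers require convex constraints. However, an upper bound on a variance, a prescribed covariance and an independence assumption are all nonconvex in general. Uniqueness is then lost, and the first question is whether the principle still narrows the choice to a finite list. Least squares does not: for $c$ slightly above $1/n$, the distributions nearest to the uniform one subject to $\sum q_i^2\geq c$ fill a sphere.

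The general theory leaves this question open. For a closed subset of the positive orthant, uniqueness for all positive priors forces convexity [4]. Arguments based on Sard's theorem [16] apply to almost every prior, but not to a specified one such as the uniform prior. Wilkie's theorem [17] shows that the solution set has finitely many connected components, without excluding curves of solutions.

The closest work known to us concerns Gaussian mixtures. Améndola and Rodriguez [1] and Okuno [14] recently proved that a Gaussian mixture has finitely many modes. They exclude curves of critical points by Ax's transcendence theorem [3], an idea that Okuno credits to Wang. We use the same circle of ideas. Our setting has arbitrary semialgebraic constraints and entropies of both signs, so curves of solutions do occur and must be described.

In Section 2 we embed the problem in a class that contains every linear combination of entropies. In Section 3 we prove that each program of this class has a semialgebraic optimal set, and we deduce the finiteness theorem. Section 4 shows that the conversion formula of [10] produces only finitely many distributions, and bounds the number of local minimizers. Section 5 proves that $\varepsilon$-optimal solutions lie within a power of $\varepsilon$ of the optimal set, even at the boundary of the simplex, where the objective is not analytic.

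## 2. Nonconvex minimum cross-entropy problem

Our starting point is the following program.

**Program P**

$$\text{Min}\quad g(q)=\sum_{i=1}^n q_i\log(q_i/p_i) \tag{1}$$

$$\text{s.t.}\quad q\geq 0,\quad \sum_{i=1}^n q_i=1, \tag{2}$$

$$g_k(q)=\tfrac12 q^{\mathrm t}H_kq+b_k^{\mathrm t}q+c_k\leq 0,\quad k=1,\dots,r. \tag{3}$$

Here each $H_k$ is an arbitrary symmetric matrix. Quadratic equations are included as pairs of inequalities.

A set is *semialgebraic* if it is a finite union of sets, each defined by finitely many polynomial equations and inequalities with real coefficients. A function is semialgebraic if its graph is; it need not be continuous. We use the standard facts in [5], and consider the following larger class.

**Program E**

$$\text{Min}\quad F(x)=\varphi(x)+\sum_{j=1}^m u_j(x)\log v_j(x)\qquad\text{s.t.}\quad x\in S, \tag{4}$$

where $S\subset\mathbb R^N$ is semialgebraic and $\varphi,u_j,v_j$ are semialgebraic functions on $S$, with $v_j>0$.

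A term $\pm w\log w$ with $w\geq0$ has this form. Take $u=\pm w$, and let $v=w$ where $w>0$ and $v=1$ elsewhere. Thus Program E includes Program P, conditional entropies and mutual informations. It also includes von Neumann entropies, since the ordered eigenvalues of a Hermitian matrix are semialgebraic functions of it.

We need a multiplier rule that holds without a constraint qualification. Let $\mathcal P$ be a finite set of polynomials. Call $x$ a *$\mathcal P$-stationary point* of a differentiable function $f$ if

$$\nabla f(x)\in\operatorname{span}\{\nabla P(x):P\in\mathcal P,\ P(x)=0\}. \tag{5}$$

Enlarging $\mathcal P$ preserves this property. The next lemma is a standard stratification argument.

**Lemma 1.** *For every semialgebraic set $S$ there is a finite set $\mathcal P$ of polynomials with the following property. If $f$ is continuously differentiable near $S$, then every local minimizer of $f$ on $S$ is $\mathcal P$-stationary.*

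**Proof.** We use induction on $d=\dim S$, the empty set being trivial. By splitting $S$ and uniting the resulting sets of polynomials, we may assume that its Zariski closure $X$ is irreducible. Let $\mathcal P_0$ be a finite set of generators of the ideal of $X$. The nonsingular points of $X$ form a $d$-dimensional manifold $X^0$, whose normal spaces are spanned by the gradients of these generators.

Let $M$ be the interior of $S\cap X^0$ relative to $X^0$. A local minimizer in $M$ is $\mathcal P_0$-stationary. Any other local minimizer is also a local minimizer on $S\setminus M$. This semialgebraic set has dimension less than $d$ [5, Sections 2.8 and 3.3], so the induction hypothesis applies. ∎

A set is *definable* if it is described by a first order formula over the reals involving $+$, $\times$, $<$, $\exp$ and real constants. The following is a consequence of Wilkie's theorem and analytic cell decomposition.

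**Lemma 2** ([17, 9]). *Every definable set is a finite union of points and of images of open cubes $(0,1)^d$ under real analytic maps.*

A *derivation* of a field $\mathcal M\supset\mathbb R$ is an $\mathbb R$-linear map $\delta:\mathcal M\to\mathcal M$ satisfying the product rule. It vanishes on $\mathbb R$ and obeys the chain rule for polynomials. No continuity is required.

**Lemma 3** (Ax [3]; Rosenlicht [15, Proposition 4]). *Let $\gamma_1,\dots,\gamma_s\in\mathbb R$ be linearly independent over $\mathbb Q$. Let $z_0,\dots,z_s\in\mathcal M$, with $z_1,\dots,z_s\neq0$. If*

$$\sum_{l=1}^s\gamma_l\,\frac{\delta z_l}{z_l}=\delta z_0$$

*for every derivation $\delta$ of $\mathcal M$, then $z_0,\dots,z_s$ are algebraic over $\mathbb R$.*

## 3. Algebraicity and finiteness theorems

Write $u=(u_1,\dots,u_m)^{\mathrm t}$ and $\log v=(\log v_1,\dots,\log v_m)^{\mathrm t}$. For $\nu\in\mathbb Z^m$, write $v^\nu=\prod_j v_j^{\nu_j}$.

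Call a set $Z$ *balanced* if $F$ is constant on $Z$ and there is a subgroup $\Lambda\subset\mathbb Z^m$ such that

(i) $v^\nu$ is constant on $Z$ for every $\nu\in\Lambda$;

(ii) $u(x)$ lies in the real span of $\Lambda$ for every $x\in Z$.

Single points are balanced, and so are subsets of balanced sets. Conditions (i) and (ii) imply

$$u(x)^{\mathrm t}\log v(x)=u(x)^{\mathrm t}\log v(x')\qquad\text{for }x,x'\in Z. \tag{6}$$

Thus, on a balanced set, the logarithms in (4) may be replaced by constants. The next theorem is the main step.

**Theorem 1.** *Let $\varphi,u_j,v_j$ be polynomials, and define $F$ by (4) on the open set where all $v_j>0$. For every finite set $\mathcal P$ of polynomials, the $\mathcal P$-stationary points of $F$ form a finite union of balanced sets.*

**Proof.** Fix $\mathcal P_0\subset\mathcal P$. The stationary points at which exactly the members of $\mathcal P_0$ vanish form a definable set. By Lemma 2, it suffices to show that the image $Z$ of any analytic map $t\mapsto x(t)$ from $(0,1)^d$ into this set is balanced.

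Let $\mathcal M$ be the field of fractions of the ring of real analytic functions on $(0,1)^d$. Composing with $x(t)$, we regard $x_i$, $\varphi$, $u_j$, $v_j$ and $y_j=\log v_j$ as elements of $\mathcal M$. The partial derivatives $\partial_l=\partial/\partial t_l$ are derivations of $\mathcal M$.

Let $\delta$ be any derivation of $\mathcal M$. For $P\in\mathcal P_0$ we have $P(x)=0$, and hence $\nabla P(x)^{\mathrm t}\delta x=0$. The components of $\delta x$ are analytic on a dense open subset of the cube. At each point of that subset, (5) gives $\nabla F(x)^{\mathrm t}\delta x=0$. This identity therefore holds in $\mathcal M$. By the chain rule for polynomials, it reads

$$\delta\varphi+\sum_j y_j\,\delta u_j+\sum_j u_j\,\frac{\delta v_j}{v_j}=0. \tag{7}$$

Taking $\delta=\partial_1,\dots,\partial_d$ shows that $F$ is constant on $Z$. So every derivation annihilates $\varphi+\sum u_jy_j$, which gives

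$$\delta\varphi+\sum_j y_j\,\delta u_j+\sum_j u_j\,\delta y_j=0. \tag{8}$$

A general derivation need not obey the chain rule for the logarithm. We measure the failure by the vector $\theta(\delta)\in\mathcal M^m$ with components

$$\theta_j(\delta)=\frac{\delta v_j}{v_j}-\delta y_j .$$

Subtracting (8) from (7), we obtain

$$u^{\mathrm t}\theta(\delta)=0\qquad\text{for every derivation }\delta. \tag{9}$$

We now use a commutator argument from Ax's proof [3]. The map $[\partial_l,\delta]=\partial_l\delta-\delta\partial_l$ is a derivation, and the quotient rule gives

$$\partial_l\theta_j(\delta)-\delta\theta_j(\partial_l)=\theta_j([\partial_l,\delta]).$$

Since $\theta_j(\partial_l)=0$, we have $\partial_l\theta(\delta)=\theta([\partial_l,\delta])$. By induction, every higher partial derivative of $\theta(\delta)$ equals $\theta(\delta')$ for some derivation $\delta'$. Hence (9) yields

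$$u^{\mathrm t}\,\partial^\beta\theta(\delta)=0\qquad\text{for every multi-index }\beta. \tag{10}$$

Let $t^0$ be a point near which $\theta(\delta)$ is analytic. By (10), the function $t\mapsto u(t^0)^{\mathrm t}\theta(\delta)(t)$ has zero Taylor series at $t^0$. It is therefore zero in $\mathcal M$. Such points $t^0$ are dense, and the real vectors $a$ with $a^{\mathrm t}\theta(\delta)=0$ form a closed subspace of $\mathbb R^m$. Consequently,

$$u(t^0)^{\mathrm t}\theta(\delta)=0\qquad\text{for every }t^0\in(0,1)^d\text{ and every }\delta. \tag{11}$$

Fix $t^0$ with $u(t^0)\ne0$. Choose a basis $\gamma_1,\dots,\gamma_s$ of the rational span of the components of $u(t^0)$, scaled so that

$$u(t^0)=\sum_l\gamma_l\nu_l,\qquad \nu_l\in\mathbb Z^m.$$

Put $z_l=v^{\nu_l}$ and $z_0=u(t^0)^{\mathrm t}y$. Then (11) is the hypothesis of Lemma 3. Each $z_l$ is thus algebraic over $\mathbb R$. Being continuous on the cube, it is constant.

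It follows that $u(t^0)$ lies in the real span of

$$\Lambda=\{\nu\in\mathbb Z^m: v^\nu\text{ is constant on }Z\}.$$

The same is trivially true if $u(t^0)=0$. Since $\Lambda$ does not depend on $t^0$, the set $Z$ is balanced. ∎

We can now prove the "algebraicity theorem".

**Theorem 2.** *The local minimizers of Program E are covered by finitely many balanced semialgebraic subsets of $S$. In particular, the set of global minimizers is semialgebraic.*

**Proof.** Let $\hat S=\{(x,\varphi(x),u(x),v(x)):x\in S\}$. This set is semialgebraic, and on it $\varphi,u_j,v_j$ are coordinate functions. Since the projection $\hat S\to S$ is continuous, a local minimizer on $S$ lifts to a local minimizer on $\hat S$. Apply Lemma 1 and Theorem 1, intersect the resulting sets with $\hat S$, and project. This covers the local minimizers by finitely many nonempty balanced sets $Z\subset S$.

Take one such $Z$, with its group $\Lambda$, and fix $x^0\in Z$. Let $W$ consist of all $x\in S$ such that

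$$v(x)^\nu=v(x^0)^\nu\ \ (\nu\in\Lambda),\qquad u(x)\in\operatorname{span}\Lambda,\qquad \varphi(x)+u(x)^{\mathrm t}\log v(x^0)=F(x^0). \tag{12}$$

The group $\Lambda$ is finitely generated and $\log v(x^0)$ is a constant vector, so $W$ is semialgebraic. By (6), it contains $Z$.

The first two conditions in (12) give $u(x)^{\mathrm t}\log v(x)=u(x)^{\mathrm t}\log v(x^0)$. The third then gives $F(x)=F(x^0)$. Hence $W$ is balanced. The set of global minimizers is the union of those $W$ on which $F$ equals its infimum over $S$. ∎

Two examples on $\{x_1>0\}$ mark the limits of this result. The logarithms must enter linearly, because $(x_2-\log x_1)^2$ is minimized along a transcendental curve. Also, the set of local minimizers need not itself be semialgebraic: for $x_3^2(x_2-\log x_1)$ it is $\{x_3=0,\ x_2>\log x_1\}$.

When the entropy terms have a common sign, we obtain the "finiteness theorem".

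**Theorem 3.** *Let $S$, $\varphi:S\to\mathbb R$ and $w:S\to[0,\infty)^n$ be semialgebraic. Then $w$ takes only finitely many values on the local minimizers and local maximizers of $\varphi+\sum_i w_i\log w_i$.*

*In particular, for every positive prior, the cross-entropy has finitely many local minimizers on every semialgebraic set of distributions, and each of them is strict.*

**Proof.** Apply Theorem 2 to the objective and to its negative. Let $x,x'$ lie in one of the resulting balanced sets, and suppose that $w(x)$ and $w(x')$ have the same support $I$. Using (6) in both orders, we get

$$\sum_{i\in I}\bigl(w_i(x)-w_i(x')\bigr)\bigl(\log w_i(x)-\log w_i(x')\bigr)=0. \tag{13}$$

The logarithm is strictly increasing, so $w(x)=w(x')$. Thus $w$ takes at most $2^n$ values on each balanced set.

For the second assertion, take $w(q)=q$ and $\varphi(q)=-\sum q_i\log p_i$. A local minimizer that is not strict would be a limit of other feasible points with the same value. Those close enough to it would also be local minimizers, contradicting finiteness. ∎

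Other choices of $w$ give two immediate applications.

1. Take a channel with finite alphabets, and confine its input distribution to any semialgebraic set. Mutual information is the output entropy minus a linear function of the input. Hence its local maximizers induce only finitely many output distributions.

2. Fix a positive definite matrix $\sigma$. The local minimizers of $\operatorname{tr}\rho(\log\rho-\log\sigma)$ over any semialgebraic set of density matrices $\rho$ have only finitely many spectra.

Next we compare cross-entropy with the other power divergences [6],

$$D_\alpha(q,p)=\frac{\sum_i q_i^\alpha p_i^{1-\alpha}-1}{\alpha(\alpha-1)}.$$

The limiting cases are $D_1=g$ and $D_0=\sum p_i\log(p_i/q_i)$. The rational orders include the chi-square, Hellinger and likelihood criteria.

**Theorem 4.** *For every rational $\alpha\neq1$ there are constraints of the form* (2)–(3) *under which $D_\alpha(\cdot,p)$, with $p$ uniform, has infinitely many global minimizers.*

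**Proof.** Start with three states and the uniform prior. On the open simplex, $D_\alpha$ is strictly convex and has minimum zero at the prior. A small positive level set is therefore a compact curve of positive distributions. It is semialgebraic because $\alpha$ is rational; for $\alpha=0$ it is a level set of $q_1q_2q_3$.

A closed semialgebraic set is a finite union of sets defined by weak polynomial inequalities [5, Theorem 2.7.2]. So the curve has an infinite subset $C$ defined by finitely many such inequalities, of degree at most $d$, say.

Now consider distributions $Q$ on $\{1,2,3\}^d$. Let $Q^{(l)}$ be the marginal of the first $l$ coordinates, and put $q=Q^{(1)}$. The quadratic equations

$$Q^{(l+1)}=Q^{(l)}\otimes Q^{(1)},\qquad l=1,\dots,d-1,$$

say that $Q=q^{\otimes d}$. Each monomial of degree $1\le l\leq d$ in $q$ is then an entry of $Q^{(l)}$. Hence $q\in C$ can be imposed by linear inequalities in $Q$.

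The feasible set $\{q^{\otimes d}:q\in C\}$ is infinite. The divergence is constant on it, because $\sum Q_i^\alpha=(\sum q_i^\alpha)^d$ and $D_0$ is additive over products. ∎

## 4. Dual-to-primal conversion

Written in terms of Lagrange multipliers, the conversion formula of [10] is

$$q_i=p_i\exp\Bigl(-\mu-\sum_{k=1}^r\lambda_k(H_kq+b_k)_i\Bigr). \tag{14}$$

Call a feasible $q$ a *Kuhn–Tucker point* of Program P if (14) holds on its support, for some real $\mu$ and $\lambda_k$ with $\lambda_kg_k(q)=0$. We impose no sign condition, so saddle points are included.

An optimal solution need not be such a point. Under the convex constraint $\|q-q^0\|^2\leq0$, with $q^0\neq p$ a positive distribution, the only feasible point violates (14). This is why Lemma 1 was needed. The example also shows that the dual attainment asserted in [10, Theorem 4] requires a constraint qualification. We do not rely on that theorem.

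The two dual programs in [10], one concave and one not, both have objectives of the form

$$V(x)=\psi(x)-\log\sum_{i=1}^n p_i\exp y_i(x), \tag{15}$$

with $\psi$ and $y_i$ semialgebraic. A dual point $x$ is converted into the distribution $q(x)$ proportional to $(p_i\exp y_i(x))_i$.

**Theorem 5.** (a) *Program P has only finitely many Kuhn–Tucker points.*

(b) *Let $\psi,y_1,\dots,y_n$ be semialgebraic functions on a semialgebraic set $S$. The local maximizers and local minimizers of* (15) *on $S$ are converted into only finitely many distributions.*

**Proof.** (a) Fix a support $I$ and work in $\mathbb R^I$, setting the other coordinates to zero. By (14), the Kuhn–Tucker points with support $I$ are stationary for

$$\mathcal P=\Bigl\{\sum_i q_i-1,\ g_1,\dots,g_r\Bigr\}.$$

Apply Theorem 1 with $u=v=q$. By (13), each nonempty balanced set is a single point.

(b) Pass to the graph of $(\psi,y)$, so that $\psi$ and $y_i$ become coordinates. Let $\mathcal P$ be given by Lemma 1 for this graph. The lifted local extrema are $\mathcal P$-stationary for $V$. Introduce new variables $q_i>0$, and put

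$$F(x,\psi,y,q)=\psi-q^{\mathrm t}y+\sum_i q_i\log(q_i/p_i).$$

At $q=q(x)$, the gradient of $F$ in $(x,\psi,y)$ equals that of $V$. Its gradient in $q$ has equal components. Hence the point is stationary for $\mathcal P\cup\{\sum q_i-1\}$. Theorem 1 and (13) again leave finitely many values of $q$. ∎

The finiteness of the modes of a Gaussian mixture [1, 14] is the case of (b) in which $S=\mathbb R^N$, $\psi=0$ and the $y_i$ are strictly concave quadratics. There, a mode $x$ is determined by $q(x)$ through the nonsingular linear system $\sum q_i\nabla y_i(x)=0$.

Since all local minimizers of Program P are strict, they survive small perturbations and can be counted. We use Khovanskii's theorem [12], much as it is used for point charges in [11]. It concerns $M$ equations in $M$ real unknowns, each a polynomial in the unknowns and in $k$ fixed exponentials of linear forms. If the degrees are $d_1,\dots,d_M$, then the number of solutions with nonsingular Jacobian is at most

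$$2^{k(k-1)/2}\,d_1\cdots d_M\,(1+d_1+\dots+d_M)^k. \tag{16}$$

**Theorem 6.** *The number of local minimizers of Program P is at most*

$$2^{n(n-1)/2}\,(32n)^n\,(r+1)^{n-1}.$$

*For each $n\geq2$, the exponent $n-1$ of $r+1$ cannot be lowered.*

**Proof.** By Theorem 3, we may surround the local minimizers by disjoint closed balls, so that each center is the unique minimizer over the feasible part of its ball. Relax (3) to $g_k(q)\leq l_k$ with $l_k>0$. Replace $p$ by a nearby positive vector $p'$, not necessarily normalized.

For all sufficiently small perturbations, the perturbed minimum over each ball is attained only in the interior of the ball. Otherwise, since the center stays feasible, a limit would give a feasible point of Program P on the boundary of the ball with no larger value than the center. So the perturbed program has at least as many local minimizers as Program P.

For a nonempty index set $I$, let $\Delta_I$ be the set of distributions with support $I$. By Sard's theorem, choose the small vector $l$ so that $(l_k)_{k\in J}$ is a regular value of $(g_k)_{k\in J}$ on $\Delta_I$, for all $I$ and $J$. A perturbed local minimizer with support $I$ and active set $J$ then has $|J|\leq|I|-1$. Writing $q_i=e^{y_i}$ on $I$ and $q_i=0$ elsewhere, it gives a solution $(y,\mu,\lambda)$ of

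$$y_i+\mu+\sum_{k\in J}\lambda_k(H_kq+b_k)_i=\log p_i'\quad(i\in I), \tag{17}$$

$$\sum_{i\in I}q_i=1,\qquad g_k(q)=l_k\quad(k\in J). \tag{18}$$

The equations (18) have independent gradients on their solution set. They define a manifold of dimension $|I|$ in $(y,\mu,\lambda)$-space. By Sard's theorem again, choose $p'$ so that the right side of (17) is a regular value of the left side on this manifold, for all $I$ and $J$. Every solution of (17)–(18) then has a nonsingular Jacobian.

Each system has at most $n$ exponentials, one equation of degree one, and at most $2n-1$ further equations of degree at most two. By (16), it has at most $2^{n(n-1)/2}4^n(4n)^n$ solutions. There are at most $2^n(r+1)^{n-1}$ pairs $(I,J)$ with $|J|\le n-1$. This proves the bound.

For the last assertion, let $s\geq2$ and $t_j=j/(ns)$ for $j=1,\dots,s$. For each $i<n$ impose

$$(q_i-t_1)(q_i-t_s)\leq0,\qquad (q_i-t_j)(q_i-t_{j+1})\geq0\quad(1\leq j<s).$$

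These $r=s(n-1)$ constraints leave exactly $s^{n-1}$ feasible points. Each is isolated, and hence is a local minimizer. ∎

## 5. Computational issues

An optimizer returns a point that is nearly feasible and nearly optimal, and we want to know how close it is to a solution. Łojasiewicz's inequality answers this for analytic data. It does not apply to

$$h(t)=t\log t,\qquad h(0)=0,$$

at $t=0$. The difficulty is real: for the exponential cone, which corresponds to letting the prior vary too, Hölder error bounds can fail [13].

We use the field $\mathbb T$ of logarithmic-exponential series of van den Dries, Macintyre and Marker [8]; see also [2, Appendix A]. The use of truncated series to study real functions also comes from [8]. We need the following facts.

**(T1)** $\mathbb T$ is an ordered field containing $\mathbb R$. It has an exponential function and satisfies the same first order sentences as the real exponential field.

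**(T2)** Its elements are formal (Hahn) series with real coefficients in a multiplicative group of positive elements, called monomials. The sign of a series is that of the coefficient of its largest monomial. A monomial below $1$ is smaller than every positive real. Every subseries of an element of $\mathbb T$ belongs to $\mathbb T$. The monomials of any finitely many elements lie in an interval $[\eta,1/\eta]$, for some monomial $\eta<1$.

**(T3)** Write a positive element as $c\,\mathfrak m(1+\xi)$, where $c\,\mathfrak m$ is its leading term. Its logarithm is

$$\log c+\log\mathfrak m+\sum_{k\geq1}(-1)^{k-1}\xi^k/k,$$

and every monomial occurring in $\log\mathfrak m$ exceeds $1$.

**Theorem 7.** *For all $n,s,d$ there is a positive integer $\kappa$ with the following property. Let $f_1,\dots,f_s$ be real polynomials of degree at most $d$ in $x_1,\dots,x_n,h(x_1),\dots,h(x_n)$. Suppose that*

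$$Z=\{x\in[0,1]^n:f_1(x)\leq0,\dots,f_s(x)\leq0\}$$

*is nonempty. Then there is a constant $C$, depending on the $f_k$, such that*

$$\operatorname{dist}(x,Z)^\kappa\leq C\max\{0,f_1(x),\dots,f_s(x)\}\qquad\text{for all }x\in[0,1]^n. \tag{19}$$

**Proof.** Let $\rho(x)$ be the distance and $e(x)$ the maximum in (19). The function $e$ is continuous, and positive outside $Z$. By compactness, (19) holds for some $C$ as soon as $e\geq\rho^\kappa$ near $Z$.

Suppose that the theorem fails for some $n,s,d$. Then the following first order sentence is true over the reals:

> For every $\kappa\geq1$ there are coefficients for $f_1,\dots,f_s$, with $Z$ nonempty, such that for every $\eta\in(0,1)$ some $x\in[0,1]^n$ satisfies $0<\rho(x)<\eta$ and $e(x)<\rho(x)^\kappa$.

Here $\rho^\kappa$ means $\exp(\kappa\log\rho)$, and nonintegral $\kappa$ are covered by rounding up.

By (T1), the sentence holds in $\mathbb T$. Choose $\kappa\in\mathbb T$ larger than every integer, and take the corresponding coefficients. By (T2), choose a monomial $\eta<1$ such that all their monomials lie in $[\eta,1/\eta]$. Take the corresponding $x\in\mathbb T^n$, and put $\rho=\rho(x)$.

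Let $\Gamma$ be the group of monomials $\mathfrak m$ with $\rho^M\leq\mathfrak m\leq\rho^{-M}$ for some positive integer $M$. With $M$ again ranging over the ordinary positive integers, define

$$\mathcal O=\{a\in\mathbb T:|a|\leq\rho^{-M}\text{ for some }M\},\qquad \mathcal I=\{a\in\mathbb T:|a|\leq\rho^{M}\text{ for all }M\}.$$

Then $\mathcal O$ is a ring and $\mathcal I$ is an ideal in it. Our choice of $\kappa$ gives $e(x)\in\mathcal I$.

Let $K\subset\mathcal O$ be the subring of series whose monomials all lie in $\Gamma$. Since $\rho<\eta$, it contains the coefficients of the $f_k$. For $a\in\mathcal O$, let $\bar a\in K$ be the subseries formed by its terms with monomials in $\Gamma$. The remaining monomials of $a$ lie below all of $\Gamma$, so $a-\bar a\in\mathcal I$. Also $K\cap\mathcal I=\{0\}$. Thus $a\mapsto\bar a$ is a ring homomorphism $\mathcal O\to K$ that fixes $K$ and has kernel $\mathcal I$. It preserves weak inequalities, because $\bar a$ is either zero or has the same leading term as $a$.

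We claim that the logarithm of a positive element $c\,\mathfrak m(1+\xi)$ of $K$ lies in $K$. The monomial $\mathfrak m$ and all monomials of $\xi$ belong to $\Gamma$, so the infinite sum in (T3) lies in $K$. Moreover, $|\log\mathfrak m|\leq\max(\mathfrak m,1/\mathfrak m)$. By (T3), each monomial of $\log\mathfrak m$ therefore lies between $1$ and $\max(\mathfrak m,1/\mathfrak m)$, and so belongs to $\Gamma$. This proves the claim.

Since $\int_0^1h'(t)^2\,dt=1$, the Cauchy–Schwarz inequality gives

$$|h(t)-h(t')|\leq|t-t'|^{1/2}\qquad\text{for }t,t'\in[0,1].$$

By (T1), this also holds in $\mathbb T$. We have $0\le\bar x_i\le1$, so $h(x_i)-h(\bar x_i)\in\mathcal I$. The claim gives $h(\bar x_i)\in K$. Therefore $\overline{h(x_i)}=h(\bar x_i)$, and

$$f_k(\bar x)=\overline{f_k(x)}\leq\overline{e(x)}=0,\qquad k=1,\dots,s.$$

So $\bar x$ belongs to $Z$, interpreted in $\mathbb T$. It follows that $\rho\leq\|x-\bar x\|\leq\rho^2$, which contradicts $0<\rho<1$. ∎

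Combining this with Section 3 gives two consequences.

**Theorem 8.** (a) *There is an exponent $\kappa$, depending only on $n$ and $r$, with the following property. Every consistent Program P, with optimal value $g^*$, has a constant $C$ such that, for all $\varepsilon\geq0$, any distribution satisfying*

$$g(q)\leq g^*+\varepsilon,\qquad g_k(q)\leq\varepsilon\quad(k=1,\dots,r)$$

*lies within $C\varepsilon^{1/\kappa}$ of one of the finitely many optimal solutions.*

(b) *Let $L(q)$ be a real linear combination of Shannon entropies of marginals of a joint distribution $q$ on fixed finite alphabets. Suppose that $L(q)\geq0$ for all such $q$. Then $Z=\{q:L(q)=0\}$ is semialgebraic, and there are $\kappa$ and $C$ such that $\operatorname{dist}(q,Z)^\kappa\leq C\,L(q)$ for all $q$.*

**Proof.** (a) Apply Theorem 7 to $g-g^*$, the $g_k$ and $\pm(\sum q_i-1)$. The optimal set is finite by Theorem 3.

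(b) Point masses have $L=0$. So $Z$ is the set of global minimizers of $L$, and Theorem 2 applies. For the estimate, introduce the marginal probabilities as additional coordinates, tied to $q$ by linear equations. Apply Theorem 7 to these equations together with $L\leq0$. ∎

We add three observations.

1. Part (b) uses only the validity of the inequality. It therefore covers inequalities that do not follow from Shannon's, such as that of Zhang and Yeung [19]. Its constants may depend on the alphabets.

2. The exponent in (a) must be large in general. Let $n=r+1$, and impose $q_k^2\leq q_{k+1}$ for $k<r$, together with $q_r^2\leq0$. The only feasible point is $(0,\dots,0,1)$. For small $t>0$, the distribution with $q_k=t^{2^{k-1}}$ for $k\leq r$ has a smaller objective value and violates the constraints by only $t^{2^r}$. Its distance from the solution is at least $t$. Hence $\kappa\geq2^r$.

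3. Suppose that an iterative method for Program P produces distributions whose successive differences tend to zero, and whose limit points are all Kuhn–Tucker points. The set of limit points is connected, and by Theorem 5 it is finite. So the whole sequence converges, with no second order condition.

## 6. Conclusion

On a finite state space with a positive prior, the minimum cross-entropy principle selects finitely many distributions under any semialgebraic information, convex or not. Among power divergences of rational order, only cross-entropy has this property. The underlying result is that an objective linear in logarithms, with semialgebraic data, has a semialgebraic optimal set. For Program P, near-optimal points also approach that set at a Hölder rate.

The restriction to finitely many states matters. With the uniform prior on a circle and the constraint $(\mathrm E\cos\theta)^2+(\mathrm E\sin\theta)^2\geq\frac14$, the rotations of one solution give a continuum of solutions. We have not found an explicit upper bound for $\kappa$, and we do not know whether the factor $2^{n(n-1)/2}$ in Theorem 6 is necessary.
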